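\documentclass{article}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[margin=1.15in]{geometry}

\def\argmax{\mathop{\mathrm{argmax}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EI}{\widehat{EI}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title{Noise-Free Hybrid Batch Optimization of Smooth Gaussian Processes:\\
The Rate of Sequential Expected Improvement in $O(\log\log(1/\eps))$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch versions of Expected Improvement (EI) save time by selecting experiments before earlier outcomes are known. Azimi, Jalali and Fern found empirically that little is lost when pending outcomes are replaced by their posterior means and the batch size is allowed to vary. We determine how far this idea can be pushed. We assume exact evaluations of a function drawn from the Gaussian process prior on a cube, with its maximizer in the interior. Our results hold almost surely as the target simple regret $\eps$ tends to zero. We give a hybrid algorithm with no tuning parameter that reaches regret $\eps$ in $O(\log\log(1/\eps))$ rounds, for the Gaussian kernel and for Mat\'ern kernels with $\nu>2$. Let $N$ be the number of experiments that sequential EI needs. In the Mat\'ern case our algorithm uses $\Theta(N)$ experiments in $O(\log N)$ rounds, and every policy with that budget needs $\Omega(\log N)$ rounds. For the Gaussian kernel in dimension $d\ge2$ it uses $(1+o(1))N$ experiments in $O(N^{1/d}\log N)$ rounds, which is optimal up to the logarithm. In both cases we also prove that the original hybrid algorithm, with the posterior mean as its estimate, satisfies the same bounds on experiments, and that its speedup tends to the largest value its batch limit allows.
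\end{abstract}

\section{Introduction}
In Bayesian Optimization (BO), we pay for each value of an unknown function $f$ and look for
\begin{equation}
x^*=\argmax_{x\in\X}f(x),\qquad \X=[0,1]^d .
\end{equation}
A Gaussian Process (GP) summarizes what is known about $f$, and a selection criterion, most often Expected Improvement (EI), picks the next experiment. When experiments can run side by side there are two costs: the number of experiments, and the number of \emph{rounds} spent waiting for outcomes. For a sequential policy the two coincide.

The simplest way to separate them is the \emph{kriging believer} of Ginsbourger et al.\ \cite{ginsbourger}. It treats the posterior mean at a pending experiment as if it had been observed, and applies EI again. Azimi, Jalali and Fern \cite{azimi} added a test that closes the batch when these estimates become unreliable. On their benchmarks this \emph{hybrid} algorithm saved up to $78\%$ of the rounds, out of a possible $80\%$, with nearly the regret of sequential EI. Their analysis bounds the error of the simulated posterior mean and the displacement of the second point of a batch. It does not bound the regret or the number of rounds. Does a hybrid algorithm really keep up with sequential EI, and how few rounds can it use while doing so?

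Later theory has mostly compared upper bounds. For noisy evaluations there are regret bounds for adaptively sized batches \cite{desautels,calandriello}, for elimination methods with very few batches \cite{li,ma}, and for a randomized believer \cite{sugiura}. For exact evaluations, Takeno and Iwazaki \cite{takeno} prove polynomial simple regret bounds for batch Thompson sampling. They note that their variance bound for $n$ experiments in batches of size $b$ is only that of $n/b$ sequential experiments, and ask whether parallel simple regret bounds can be tightened. Sequential EI is known to be consistent under suitable conditions \cite{vazquez}, to have a polynomial worst-case rate for Mat\'ern kernels \cite{bull}, and to converge exponentially on suitable analytic functions of one variable \cite{yarotsky}. A branch and bound method converges almost exponentially on smooth sample paths \cite{freitas}. None of these results answers the question above, which also requires a \emph{lower} bound on what sequential EI spends on the same function.

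In this paper we answer it for exact evaluations of a sample path of the prior whose maximizer is interior. The kernel is known, EI is maximized exactly, and all statements are almost sure and asymptotic in the target regret $\eps$, with $d$ fixed. Our algorithm has one rule: \emph{keep adding believer points until EI falls below the square of the smallest value it has had at the start of a round}. For Mat\'ern kernels with $\nu>2$, we show that this algorithm and sequential EI both need
\[
\Theta\Big(\big(\log\tfrac1\eps\big)^{d/(2\nu)}\int_\X\big(f(x^*)-f(x)\big)^{-d/\nu}\,dx\Big)
\]
experiments, with constants that do not depend on $f$. For the Gaussian kernel with $d\ge 2$, which is the setting of \cite{azimi}, we find the number of experiments including its leading constant, and it is the same for both policies. The hybrid algorithm takes only $O(\log\log(1/\eps))$ rounds. Among all policies with a comparable budget, this is optimal up to a constant in the Mat\'ern case and up to a factor $\log\log\log(1/\eps)$ in the Gaussian case.

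The explanation is that EI makes two kinds of experiments. A few lie extremely close to $x^*$. Their outcomes matter, and a bounded number of rounds containing them multiplies $\log(1/EI)$ by a constant. The others rule out the rest of the domain. Their outcomes are predicted so well that there is no reason to wait for them.

Section \ref{sec:gp} sets up the model and proves a limit that applies to every policy. Section \ref{sec:hybrid} presents the algorithm and bounds its rounds. Section \ref{sec:results} compares it, and the algorithm of \cite{azimi}, with sequential EI. Section \ref{sec:con} concludes, and the appendices contain the proofs.

\section{Gaussian Process}\label{sec:gp}
Let $f$ be a centered GP whose kernel satisfies $k(x,x)=1$. The kernel is either \emph{Gaussian}, $k(x,y)=e^{-|x-y|^2/l}$, or \emph{Mat\'ern} with $\nu>2$, meaning that its spectral density is proportional to $(l^{-1}+|\omega|^2)^{-\nu-d/2}$. Let $\mathcal H$ be its reproducing kernel Hilbert space and $\phi(x)=k(x,\cdot)$ its feature map. We fix numbers
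\begin{equation}\label{eq:exponents}
2<2\chi<p<q<3,\qquad \alpha>0,\qquad 1+3\alpha<p/2,\qquad A=1/(p-2\chi),
\end{equation}
with $q<\nu$ in the Mat\'ern case. They appear only in the analysis. We write $C^q$ for the functions whose second derivatives are H\"older of order $q-2$.

We use two standard facts. First, the spectral measure has a moment of order larger than $2q$. Hence $\phi$ is a $C^q$ map into $\mathcal H$, and $\E\|f\|_{C^q(\X)}<\infty$ by Kolmogorov's criterion. Second, almost surely the maximizer is unique \cite[Lemma 2.6]{kim} and the Hessian is nonsingular at every critical point \cite[Proposition 6.5]{azais}. If $x^*$ is interior, which has positive probability, it follows that the gap $\Delta(x)=f(x^*)-f(x)$ satisfies
\begin{equation}\label{eq:growth}
K^{-1}|x-x^*|^2\le\Delta(x)\le K|x-x^*|^2\qquad(x\in\X).
\end{equation}

\textbf{Conventions.} \emph{Every result below holds almost surely on the event that $x^*$ is interior.} The positive constants $c,C$ depend only on $d$ and the kernel. The constant $K$ is finite and may depend on $f$ and on the run of the policy. So may the $o(1)$ terms and the meaning of ``large'', ``small'' and ``late''. Constants may change from line to line.

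\begin{definition}
A \emph{policy} starts with $n_1\ge1$ evaluated points chosen independently of $f$. In round $t=1,2,\ldots$ it knows $f(x_1),\ldots,f(x_{n_t})$, and selects a batch of $b_t\ge1$ new points $x_{n_t+1},\ldots,x_{n_{t+1}}$. The batch and its size are measurable functions of this information and of independent randomness. Let $z_t$ be the best of the first $n_t$ points, $y_t=f(z_t)$, and $r_t=\Delta(z_t)$ the simple regret. The numbers of rounds and of experiments needed to reach regret $\eps$ are
\[
T(\eps)=\min\{t:r_t\le\eps\},\qquad N(\eps)=n_{T(\eps)} .
\]
\end{definition}

Let $\mu_t$ be the posterior mean at the start of round $t$ and $g_t=f-\mu_t$ its error. The posterior standard deviation after $i$ experiments does not depend on their outcomes:
\begin{equation}\label{eq:sigma}
\sigma_i(x)=\mathrm{dist}\big(\phi(x),\mathrm{span}\{\phi(x_j)\}_{j\le i}\big)=\sup\{|g(x)|:\|g\|_{\mathcal H}\le1,\ g(x_1)=\dots=g(x_i)=0\}.
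\end{equation}
The analogous formulas hold for derivatives. Put $s_i=\max_\X\sigma_i\in(0,1]$. Let $\kappa_t(x)$ be the largest posterior standard deviation of a unit directional derivative at $x$, at the start of round $t$. It is nonincreasing in $t$ and $C$-Lipschitz in $x$.

The first lemma controls the error at all points at once, including points that the policy selects later.

\begin{lemma}\label{lem:error}
For every policy, $\|\mu_t\|_{C^q}\le K$ for all $t$. Moreover, with $\beta_t=K\sqrt{\log(t+1)}$,
\[
|\nabla g_t(z_t)|\le\beta_t\,\kappa_t(z_t),\qquad |g_t(x)|\le\beta_t\big(\sigma_{n_t}(x)+|x-z_t|^q\big)\quad(x\in\X).
\]
\end{lemma}

Next we count how often an uncertain point can be selected. In a sequence $\xi_1,\ldots,\xi_m$, the \emph{pivot} $\pi_a$ is the standard deviation of $f(\xi_a)$ given $f(\xi_1),\ldots,f(\xi_{a-1})$. Passing to a subsequence can only increase pivots. In particular, $x_i$ has pivot at least $\sigma_{i-1}(x_i)$ in any subsequence of the design. Let
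\[
W(n)=\tfrac1d\,(d!\,n)^{1/d}\log n .
\]

\begin{lemma}\label{lem:count}
\begin{enumerate}
\item[(a)] There is an integer $M=M(d,p,q)$ such that, for small $h$, no ball of radius $h$ contains a sequence of $M$ points with all pivots at least $h^p$.
\item[(b)] Fix $K$, let $U$ be large, and let $0<h'\le h\le U^{-A}$. If $h'\le|\xi_a-x|\le h$ and $\pi_a\ge|\xi_a-x|^2/(K\sqrt U)$ for some $x$ and all $a$, then $m\le C+C\log(\log h'/\log h)$.
\item[(c)] For the Mat\'ern kernel, a sequence in a cube of side $h\le1$ with all pivots at least $s$ has $m\le Ch^ds^{-d/\nu}+C\log(e/h)$.
\item[(d)] For the Gaussian kernel, every sequence in $\X$ has $\sum_{a\le m}\log\pi_a^{-2}\ge(1-o(1))\sum_{a\le m}W(a)$ as $m\to\infty$. A sequence in a ball of small radius $h$ with all pivots at least $s$ has $m\le C(1+\log s/\log h)^d$.
\end{enumerate}
\end{lemma}

The proof compares a Gram determinant with approximation numbers, as in the analysis of greedy bases and greedy kernel interpolation \cite{devore,santin}. In the other direction, some uncertainty always remains, and it keeps a policy from landing too close to $x^*$ by luck.

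\begin{lemma}\label{lem:floor}
\begin{enumerate}
\item[(a)] For every design, $\sigma_n(x)\ge c\min_{j\le n}|x-x_j|^\nu$ for the Mat\'ern kernel, and $\log s_n^{-2}\le(1+o(1))W(n)$ for the Gaussian kernel.
\item[(b)] For every policy, no $x_i$ equals $x^*$, and each point $x_i$ selected in round $t$ satisfies
\[
Ki^2\,|x_i-x^*|\ \ge\
\begin{cases}
\min_{j\le n_t}|x_i-x_j|^{\nu-1}&\text{(Mat\'ern)},\\[2pt]
e^{-Cn_t^2}\prod_{j\le n_t}|x_i-x_j|&\text{(Gaussian)}.
\end{cases}
\]
\end{enumerate}
\end{lemma}

This limits what can be achieved in a given number of rounds.

\begin{theorem}\label{thm:limit}
For every policy and every $t$ with $r_t<1/e$,
\[
\log\log\frac1{r_t}\ \le\
\begin{cases}
t\log(\nu-1)+\log\log(n_t+2)+K&\text{(Mat\'ern, $\nu>2$)},\\[2pt]
t\log(1+n_t/t)+3\log n_t+K&\text{(Gaussian)}.
\end{cases}
\]
\end{theorem}

{\bf Remark:} The underlying device, a perturbation that vanishes at all past queries, is classical in lower bounds on the order of root finders \cite{brent}. Here it gives an almost sure statement that allows random and data-dependent batch sizes.

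\section{Hybrid Batch Bayesian Optimization}\label{sec:hybrid}
Conditioning on an outcome equal to the posterior mean lowers the variance and leaves the mean unchanged. The kriging believer therefore has the following form. Let $I(a,s)=\E(sZ-a)_+$, where $Z$ is standard normal.

\begin{definition}
For $n_t\le i\le n_{t+1}$, let $\hat y_{t,i}=\max_{j\le i}\mu_t(x_j)$ and
\[
\EI_{t,i}(x)=I\big(\hat y_{t,i}-\mu_t(x),\ \sigma_i(x)\big).
\]
A \emph{believer policy} selects each point $x_i$ of round $t$ as a maximizer of $\EI_{t,i-1}$ over $\X$, and may close its batches by any rule. We write $v_i$ for the maximum value. Thus $\ell_t=v_{n_t+1}$ is the largest true EI at the start of round $t$. The \emph{level} is
\[
u_t=\max\{1,\ \log(1/\ell_1),\ldots,\log(1/\ell_t)\}.
\]
\end{definition}

Sequential EI is the believer policy with $b_t=1$. The algorithm of \cite{azimi} with the posterior mean as its estimate is another believer policy. Algorithm \ref{alg:square} is a third.

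\begin{algorithm}
\caption{Hybrid Batch EI with the Squaring Rule}\label{alg:square}
{\bf Input:} the kernel and $n_1\ge1$ initial observations.
\begin{algorithmic}
\FOR{$t=1,2,\ldots$}
\STATE Compute $\mu_t$, $\ell_t$ and $u_t$, and set $i\gets n_t$.
\WHILE{$\max_{x\in\X}\EI_{t,i}(x)\ge e^{-2u_t}$}
\STATE $x_{i+1}\gets\argmax_{x\in\X}\EI_{t,i}(x)$, \quad $i\gets i+1$.
\ENDWHILE
\STATE Set $n_{t+1}\gets i$ and run the experiments $x_{n_t+1},\ldots,x_{n_{t+1}}$ in parallel.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each batch is nonempty because $\ell_t\ge e^{-u_t}$. It is finite because $\EI_{t,i}(x)$ is at most a constant times the distance from $x$ to the points already chosen. The next lemma records this bound and shows that the level, which is observable, controls the regret.

\begin{lemma}\label{lem:level}
For every believer policy:
\begin{enumerate}
\item[(a)] $\exp(-K/s_{i-1}^2)\le v_i\le K\min_{j<i}|x_i-x_j|$;
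\item[(b)] $K^{-1}\log(t+1)\le u_t\le K/s_{n_t}^2$, and $\|g_t\|_{C^2}\to0$;
\item[(c)] $r_t\le Ku_te^{-u_t}$.
\end{enumerate}
\end{lemma}

We group the rounds by their level.

\begin{definition}
Let $U_j=(1+\alpha)^j$. \emph{Epoch} $j\ge0$ is the finite, possibly empty, set of rounds with $U_j\le u_t<U_{j+1}$. Let $B_j$ be the ball around $x^*$ of radius $\rho_j=\exp(-(1+3\alpha)U_j/p)$. A point $x_i$ selected in epoch $j$ is \emph{local} if $x_i\in B_j$. It is \emph{exploring} if $x_i\notin B_j$ and $v_i\ge e^{-4U_j}$. A round is \emph{local} if it contains a local point.
\end{definition}

Outside $B_j$ the believer already knows the gap up to a factor $1+o(1)$. New outcomes therefore cannot revive EI there.

\begin{lemma}\label{lem:gap}
For every believer policy, as $j\to\infty$, the following holds uniformly over rounds $t\le t'$ of epoch $j$, their indices $i\le i'$, and $x\notin B_j$:
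\begin{align}
\hat y_{t,i}-\mu_t(x)&=(1+o(1))\,\Delta(x),\label{eq:gap}\\
\EI_{t',i'}(x)&\le C\,\EI_{t,i}(x)^{1-o(1)}.\label{eq:mono}
\end{align}
In particular, in late epochs $z_t$ and every maximizer of $\mu_t$ lie in $B_j$.
\end{lemma}

The next theorem is the main step. It holds for all batch sizes.

\begin{theorem}\label{thm:structure}
For every believer policy, each late epoch has at most $6M$ local rounds, and all but $6M+1$ of its rounds contain only exploring points. An exploring point $x_i$ selected in round $t$ of a late epoch $j$ satisfies
\begin{equation}\label{eq:explore}
\sigma_{i-1}(x_i)\ \ge\ \frac{\Delta(x_i)}{6\sqrt{U_j}}\ \ge\ \frac{\Delta(x_i)\,s_{n_t}}{K}.
\end{equation}
\end{theorem}

The squaring rule packs the exploration of an epoch into a bounded number of rounds. It also closes each batch before many experiments are spent refining the maximizer of $\mu_t$.

\begin{theorem}\label{thm:rounds}
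For Algorithm \ref{alg:square}, each late epoch has at most $6M+1$ rounds and at most $C$ points that are not exploring. Consequently $T(\eps)\le C\log\log(1/\eps)$ for all small $\eps$.
\end{theorem}

{\bf Remark:} The analysis in \cite{azimi} asks how far a batch point lies from the corresponding sequential point. We do not need the two trajectories to stay close. Both obey \eqref{eq:explore}, and that is enough to bound the cost of exploration.

\section{Performance Results}\label{sec:results}
\textbf{Setting.} Write $L_1=\log(1/\eps)$, $L_2=\log L_1$ and $L_3=\log L_2$. For the Mat\'ern kernel, the difficulty of $f$ is measured by
\[
\Lambda=\int_\X\Delta(x)^{-d/\nu}\,dx,
\]
which is finite by \eqref{eq:growth} because $\nu>2$. Integrals of this kind also govern Lipschitz optimization \cite{hansen}. We say that a believer policy has \emph{moderate batches} if
\[
b_t\le\delta n_t\ \text{ for all large }t\quad\text{(Mat\'ern)},\qquad
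b_t=o\big(n_t^{1-1/d}/\log n_t\big)\quad\text{(Gaussian, $d\ge2$)}.
\]
Here $\delta=\delta(d,\nu)>0$ is specified in the proof. Bounded batches are moderate, so sequential EI is included.

\textbf{Results.} The next theorem bounds the number of experiments from both sides.

\begin{theorem}\label{thm:main}
Almost surely on the event that $x^*$ is interior, the following holds as $\eps\to0$.
\begin{enumerate}
\item[(a)] For the Mat\'ern kernel with $\nu>2$, Algorithm \ref{alg:square} and every believer policy with moderate batches eventually satisfy
\[
c\,\Lambda\,L_1^{d/(2\nu)}\ \le\ N(\eps)\ \le\ C\,\Lambda\,L_1^{d/(2\nu)} .
\]
\item[(b)] For the Gaussian kernel with $d\ge2$, Algorithm \ref{alg:square} and every believer policy with moderate batches satisfy
\[
N(\eps)=\frac{1+o(1)}{d!}\Big(\frac{L_2}{L_3}\Big)^d .
\]
\item[(c)] For the Gaussian kernel with $d=1$, Algorithm \ref{alg:square} and sequential EI eventually satisfy $cL_2\le N(\eps)\le CL_2$.
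\end{enumerate}
\end{theorem}

Table \ref{tab:summary} combines Theorems \ref{thm:limit}, \ref{thm:rounds} and \ref{thm:main}. For its last column, apply Theorem \ref{thm:limit} at $t=T(\eps)$ with $n_t=O(N)$. In the first row this gives $t\log(\nu-1)\ge(1-o(1))L_2$. In the second it gives $t\log(1+n_t)\ge(1-o(1))L_2$. In the third it gives $\sqrt{tn_t}\ge(1-o(1))L_2$, since $\log(1+x)\le\sqrt x$.

\begin{table}[h]
\caption{The cost of reaching regret $\eps$. Sequential EI uses $N$ experiments, one per round.}\label{tab:summary}
\begin{center}\small
\begin{tabular}{l|c|c|c|c}
\hline
 & & \multicolumn{2}{c|}{\bf Algorithm \ref{alg:square}} & \bf Rounds of any policy\\
\bf Kernel & $N$ & experiments & rounds & with $O(N)$ experiments\\ \hline
Mat\'ern, $\nu>2$ & $\Theta(\Lambda L_1^{d/(2\nu)})$ & $\Theta(N)$ & $O(\log N)$ & $\Omega(\log N)$\\
Gaussian, $d\ge2$ & $\sim (L_2/L_3)^d/d!$ & $(1+o(1))N$ & $O(N^{1/d}\log N)$ & $\Omega(N^{1/d})$\\
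Gaussian, $d=1$ & $\Theta(L_2)$ & $\Theta(N)$ & $O(N)$ & $\Omega(N)$\\ \hline
\end{tabular}
\end{center}
\end{table}

{\bf Remark 1:} For Mat\'ern kernels with $\nu>2$, including the common choice $\nu=5/2$, batching shortens the run exponentially. By part (a), the fixed schedule $b_t=\max\{1,\lfloor\delta n_t\rfloor\}$ also achieves this. Algorithm \ref{alg:square} does not need to know $\delta$.

{\bf Remark 2:} The last row is a true exception. With the Gaussian kernel in one dimension, no policy with a comparable budget saves more than a constant factor in rounds.

\textbf{The Original Hybrid Algorithm.} The algorithm of \cite{azimi} has a batch limit $n_b$ and a threshold $\eps_0$. Let $\Sigma$ be the posterior covariance matrix of the pending outcomes, and let $w$ be their posterior covariance with $f(z)$, where $z$ is the next candidate. With the posterior mean as the estimate, $z$ joins a batch that is not yet full if
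\begin{equation}\label{eq:test}
|\Sigma^{-1}w|\,\sqrt{\mathrm{tr}\,\Sigma}\le\eps_0 .
\end{equation}
The speedup is defined there as the fraction of rounds saved, and is observed to increase with the budget. We can now identify its limit.

\begin{corollary}\label{cor:original}
Let the kernel be Mat\'ern with $\nu>2$, or Gaussian with $d\ge2$. For every fixed $n_b\ge1$ and $\eps_0>0$, the algorithm of \cite{azimi} with the posterior mean as its estimate satisfies Theorem \ref{thm:main}(a) or (b), respectively. Its speedup $1-t/n_t$ tends to $1-1/n_b$.
\end{corollary}

For $n_b=5$ the limit is $80\%$. The largest value measured in \cite{azimi} is $78\%$.

\section{Conclusion}\label{sec:con}
We compared batch and sequential EI on the same sample path, for exact evaluations and an interior maximizer. There are two main conclusions.

First, most of the waiting done by sequential EI is unnecessary. A believer that closes its batch by the squaring rule needs $O(\log\log(1/\eps))$ rounds. It matches the number of experiments of sequential EI up to a constant for Mat\'ern kernels with $\nu>2$, and up to $1+o(1)$ for the Gaussian kernel with $d\ge2$.

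Second, no policy with a comparable budget can wait much less. The order of the number of rounds is settled in the Mat\'ern case. In the Gaussian case a factor $\log N$ remains open.

These results are asymptotic and assume exact arithmetic, so they do not predict performance at a given small budget. We have not treated noise, estimated hyperparameters, maximizers on the boundary, or $\nu\le2$.

\begin{thebibliography}{99}\small
\bibitem{azais} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{azimi} J. Azimi, A. Jalali and X. Fern. Hybrid batch Bayesian optimization. \emph{ICML}, 2012. arXiv:1202.5597.
\bibitem{brent} R. Brent, S. Winograd and P. Wolfe. Optimal iterative processes for root-finding. \emph{Numerische Mathematik}, 20, 1973.
\bibitem{bull} A. D. Bull. Convergence rates of efficient global optimization algorithms. \emph{JMLR}, 12, 2011.
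\bibitem{calandriello} D. Calandriello, L. Carratino, A. Lazaric, M. Valko and L. Rosasco. Near-linear time Gaussian process optimization with adaptive batching and resparsification. \emph{ICML}, 2020.
\bibitem{freitas} N. de Freitas, A. Smola and M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. \emph{ICML}, 2012.
\bibitem{desautels} T. Desautels, A. Krause and J. Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. \emph{JMLR}, 15, 2014.
\bibitem{devore} R. DeVore, G. Petrova and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constructive Approximation}, 37, 2013.
\bibitem{ginsbourger} D. Ginsbourger, R. Le Riche and L. Carraro. Kriging is well-suited to parallelize optimization. In \emph{Computational Intelligence in Expensive Optimization Problems}. Springer, 2010.
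\bibitem{hansen} P. Hansen, B. Jaumard and S.-H. Lu. On the number of iterations of Piyavskii's global optimization algorithm. \emph{Mathematics of Operations Research}, 16, 1991.
\bibitem{kim} J. Kim and D. Pollard. Cube root asymptotics. \emph{Annals of Statistics}, 18, 1990.
\bibitem{li} Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. \emph{AISTATS}, 2022.
\bibitem{ma} C. Ma, K. Chen and J. Scarlett. Batched kernelized bandits: refinements and extensions. arXiv:2603.12627, 2026.
\bibitem{santin} G. Santin and B. Haasdonk. Convergence rate of the data-independent $P$-greedy algorithm in kernel-based approximation. \emph{Dolomites Research Notes on Approximation}, 10, 2017.
\bibitem{sugiura} S. Sugiura, I. Takeuchi and S. Takeno. Randomized kriging believer for parallel Bayesian optimization with regret bounds. arXiv:2603.01470, 2026.
\bibitem{takeno} S. Takeno and S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.
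\bibitem{vazquez} E. Vazquez and J. Bect. Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. \emph{Journal of Statistical Planning and Inference}, 140, 2010.
\bibitem{wang} Z. Wang and N. de Freitas. Theoretical analysis of Bayesian optimisation with unknown Gaussian process hyper-parameters. arXiv:1406.7758, 2014.
\bibitem{yarotsky} D. Yarotsky. Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes. \emph{Journal of Approximation Theory}, 166, 2013.
\end{thebibliography}

\newpage
\appendix
\section{Proof of Lemma \ref{lem:error}}
Let $\mathcal F_t$ be the information at the start of round $t$. Since $\mu_t=\E[f\mid\mathcal F_t]$, Jensen's inequality gives $\|\mu_t\|_{C^q}\le\E[\|f\|_{C^q}\mid\mathcal F_t]$. The right side is a nonnegative martingale, so it is almost surely bounded.

The point $z_t$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the vector $J_t$ of derivatives of $g_t$ of order at most two at $z_t$ is centered Gaussian, and its dimension is fixed. Write it as a linear image of a standard normal vector $\zeta_t$ of that dimension. By Cauchy--Schwarz, every linear functional of $J_t$ is at most $|\zeta_t|$ times its conditional standard deviation. By Borel--Cantelli, $|\zeta_t|\le K\sqrt{\log(t+1)}$ for all $t$.

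Applied to directional derivatives, this gives the first inequality. For the second, apply it to the value at $x$ of the quadratic Taylor polynomial of $g_t$ at $z_t$. The Taylor remainder is at most $K|x-z_t|^q$ in absolute value. Its conditional standard deviation is at most $C|x-z_t|^q$, because $\phi\in C^q$ and conditioning reduces variance. So the Taylor polynomial at $x$ has standard deviation at most $\sigma_{n_t}(x)+C|x-z_t|^q$, and the claim follows. \qed

\section{Proof of Lemma \ref{lem:count}}
Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of the Gram matrix of $\phi(\xi_1),\ldots,\phi(\xi_m)$. Then $\prod_a\pi_a^2=\prod_a\lambda_a$ and $\lambda_1\le m$. If every $\phi(\xi_a)$ is within $\eta$ of a subspace of dimension at most $D$, then
\begin{equation}\label{eq:tail}
\sum_{a>D}\lambda_a\le m\eta^2 .
\end{equation}

(a) Taylor expansion of $\phi$ gives \eqref{eq:tail} with $D=\binom{d+2}2$ and $\eta=Ch^q$. Hence $h^{2pm}\le m^m(Ch^q)^{2(m-D)}$. For a fixed integer $m=M>qD/(q-p)$ this fails when $h$ is small.

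(b) Split the range of distances into intervals $[\tau^\chi,\tau]$, where $\tau=h,h^\chi,h^{\chi^2},\ldots$. At most $C+C\log(\log h'/\log h)$ intervals are needed. The points whose distance lies in $[\tau^\chi,\tau]$ have pivots at least $\tau^{2\chi}/(K\sqrt U)$. This exceeds $\tau^p$, because $\tau^{p-2\chi}\le1/U$. By (a) there are fewer than $M$ such points.

(c) Represent $\phi(x)$ by $\omega\mapsto e^{\mathrm i\omega\cdot x}$ in $L^2$ of the spectral density $S$. On a cube of side $\tau\le1$, discard the frequencies $|\omega|>1/\tau$ and expand the rest in $x$ to degree $\lfloor\nu\rfloor$. This approximates $\phi(x)$ from a space of dimension $D_0=D_0(d,\nu)$, with squared error at most
\[
\int_{|\omega|>1/\tau}S(\omega)\,d\omega+C\int_{|\omega|\le1/\tau}(\tau|\omega|)^{2\lfloor\nu\rfloor+2}S(\omega)\,d\omega\le C\tau^{2\nu}.
\]
Cutting the given cube into $J^d$ subcubes yields \eqref{eq:tail} with $D=D_0J^d$ and $\eta=C(h/J)^\nu$. For $a\ge2D_0$, take the largest $J$ with $2D_0J^d\le a$. This gives $\lambda_a\le Cmh^{2\nu}a^{-1-2\nu/d}$. Use $\lambda_a\le m$ for the smaller indices, and $m!\ge(m/e)^m$. For $m\ge2D_0$ we obtain
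\[
s^{2m}\le\big(Ch^{2\nu}m^{-2\nu/d}\big)^m\,h^{-4\nu D_0}.
\]
If also $m\ge\log(1/h)$, the last factor is at most $C^m$, and so $m\le Ch^ds^{-d/\nu}$.

(d) For any center $x_0$, the functions
\begin{equation}\label{eq:basis}
e^{-|x-x_0|^2/l}\sqrt{(2/l)^{|\gamma|}/\gamma!}\ (x-x_0)^\gamma,\qquad\gamma\in\mathbb N^d,
\end{equation}
form an orthonormal basis of $\mathcal H$. Put $\theta=2|x-x_0|^2/l$. The coordinates of $\phi(x)$ of degree at least $P$ have squared norm $e^{-\theta}\sum_{j\ge P}\theta^j/j!\le\theta^P/P!$. List the monomials by degree, and let $P_a$ be the degree of the $a$-th. Then $P_a=(d!\,a)^{1/d}+O(1)$ and $\log P_a!\sim W(a)$. For points in a ball of radius $h$, \eqref{eq:tail} with $D=a-1$ gives
\[
\prod_{a\le m}\pi_a^2\le\prod_{a\le m}\frac{m\,(2h^2/l)^{P_a}}{P_a!}.
\]
Taking $h=\sqrt d$ proves the first claim, since $P_m+\log m=o(W(m))$. For the second, let $h\le\min\{l/2,1/2\}$. The products $\prod_{a\le m}(m/P_a!)$ are bounded, and $\sum_{a\le m}P_a\ge cm^{1+1/d}$ for $m\ge2$. Thus $s^{2m}\le Ch^{cm^{1+1/d}}$, which gives the claim. \qed

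\section{Proof of Lemma \ref{lem:floor}}
We insert test functions into \eqref{eq:sigma} and into its analogue for $\partial_1$.

For the Mat\'ern kernel, the norm of $\mathcal H$ is equivalent to the Sobolev norm of order $\nu+d/2$. Fix a smooth function $\psi$ supported in the open unit ball, with $\psi(0)=\partial_1\psi(0)=1$. Let $h\le\sqrt d$ be the distance from $x$ to the design. The function $\psi((\cdot-x)/h)$ vanishes on the design and has norm at most $Ch^{-\nu}$. So the posterior standard deviations of $f(x)$ and $\partial_1f(x)$ are at least $ch^\nu$ and $ch^{\nu-1}$.

For the Gaussian kernel, there is a nonzero polynomial $Q$ of degree at most $P=P_{n+1}$ that vanishes at $x_1,\ldots,x_n$. Normalize it by $\max_\X|Q|=1$. Expansion in products of Chebyshev polynomials shows that its coefficients have total absolute value at most $C^P$. By \eqref{eq:basis}, the function $e^{-|x|^2/l}Q(x)$ has squared norm at most $C^PP!$. Hence $s_n^{-2}\le C^PP!$, which completes (a). For the derivative at a new point $x$, use
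\[
g(y)=e^{-|y-x|^2/l}\,(y-x)_1\prod_{j\le n}\frac{\langle y-x_j,\,x-x_j\rangle}{|x-x_j|}.
\]
This function vanishes on the design, has $\partial_1g(x)=\prod_j|x-x_j|$, and has norm at most $e^{Cn^2}$ by \eqref{eq:basis}.

For (b), let $\tau_i>0$ be the standard deviation of $\partial_1f(x_i)$ given the information used to select $x_i$. A normal variable with standard deviation $\tau_i$ lies in $[-\tau_i/i^2,\tau_i/i^2]$ with probability at most $i^{-2}$, and it is almost surely nonzero. By Borel--Cantelli, $|\partial_1f(x_i)|\ge\tau_i/(Ki^2)$ for all $i$, including the initial points. Since $\nabla f(x^*)=0$, we also have $|\partial_1f(x_i)|\le K|x_i-x^*|$. The lower bounds on $\tau_i$ found above finish the proof. \qed

\section{Proof of Theorem \ref{thm:limit}}
Let $a_t$ and $S_t$ be the maximum and the sum of $\log_+(1/|x_j-x^*|)$ over $j\le n_t$. By \eqref{eq:growth}, $\log(1/r_t)\le2a_t+K\le2S_t+K$.

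Consider a point $x_i$ of round $t$. Either $|x_i-x^*|\ge\frac12\min_{j\le n_t}|x_j-x^*|$, or $|x_i-x_j|\ge\frac12|x_j-x^*|$ for every $j\le n_t$. In the second case we apply Lemma \ref{lem:floor}(b).

For the Mat\'ern kernel, both cases give $a_{t+1}\le(\nu-1)a_t+2\log n_{t+1}+K$. Since $\nu-1>1$, it follows that $a_t\le K(\nu-1)^t\log(n_t+2)$.

For the Gaussian kernel, both cases give $\log_+(1/|x_i-x^*|)\le S_t+Kn_{t+1}^2$. Hence $S_{t+1}\le(1+b_t)(S_t+Kn_{t+1}^2)$. Using $t\le n_t$ and the inequality of arithmetic and geometric means,
\[
S_t\le Kn_t^3\prod_{t'<t}(1+b_{t'})\le Kn_t^3\,(1+n_t/t)^t .
\]
Taking logarithms proves the theorem. \qed

\section{Proof of Lemma \ref{lem:level}}
We first list some properties of $I$. It is nonincreasing in $a$, nondecreasing in $s$, and
\begin{equation}\label{eq:I1}
(-a)_+\le I(a,s)\le(-a)_++s .
\end{equation}
Let $a\ge0$ and $0<s\le1$. By the usual normal tail estimates, $I(a,s)$ is within absolute constant factors of $se^{-a^2/(2s^2)}/(1+a^2/s^2)$, and
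\begin{equation}\label{eq:I2}
cse^{-a^2/s^2}\le I(a,s)\le e^{-a^2/(2s^2)},\qquad I(\theta a,s)\le C\,I(a,s)^{\theta^2}\quad(\tfrac12\le\theta\le1).
\end{equation}

(a) The believed gap is at most $K$ everywhere. Evaluating $\EI_{t,i-1}$ at a maximizer of $\sigma_{i-1}$ gives the lower bound. For $j<i$ we have $\hat y_{t,i-1}\ge\mu_t(x_j)\ge\mu_t(x_i)-K|x_i-x_j|$ and $\sigma_{i-1}(x_i)\le C|x_i-x_j|$. Now \eqref{eq:I1} gives the upper bound.

(b) This part follows the consistency arguments of \cite{vazquez,bull}. Among the first points of rounds $1,\ldots,t$, two are within $Ct^{-1/d}$ of each other when $t\ge2$. By (a), $u_t\ge d^{-1}\log t-K$. Together with $u_t\ge1$, this gives the lower bound on $u_t$. The upper bound follows from (a), because $s_i$ is nonincreasing.

So far we have not used that $x^*$ is interior. Thus $s_{n_t}\to0$ almost surely on the whole probability space, and $\E g_t(x)^2=\E\sigma_{n_t}(x)^2\to0$. The martingale $\mu_t(x)$ therefore converges to $f(x)$ almost surely, for all $x$ in a countable dense set. The uniform $C^q$ bound and the Arzel\`a--Ascoli theorem give convergence in $C^2$.

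(c) We have $\max\mu_t-y_t\le\ell_t$ and $\liminf\ell_t=0$. Since $y_t$ is nondecreasing, $y_t\to f(x^*)$ and $z_t\to x^*$. Let $t$ be large, and let $h>0$ be a sufficiently small constant, depending on $K$ and on the distance from $x^*$ to the boundary.

At the point $z_t+h\nabla\mu_t(z_t)$, the mean exceeds $y_t$ by at least $h|\nabla\mu_t(z_t)|^2/2$. So $|\nabla\mu_t(z_t)|^2\le K\ell_t$.

Next let $\kappa=\kappa_t(z_t)$ be attained in the unit direction $w$, with the sign chosen so that $\langle\nabla\mu_t(z_t),w\rangle\ge0$. Put $x=z_t+h\kappa w$. Since $\sigma_{n_t}(z_t)=0$, Taylor expansion gives
\[
\sigma_{n_t}(x)\ge h\kappa^2-Ch^2\kappa^2\ge h\kappa^2/2,\qquad y_t-\mu_t(x)\le Kh^2\kappa^2\le h\kappa^2/2 .
\]
Hence $\ell_t\ge I(1,1)\,h\kappa^2/2$. Near $x^*$ we have $\Delta\le K|\nabla f|^2$. With Lemma \ref{lem:error} we conclude that, for large $t$,
\begin{equation}\label{eq:certificate}
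\kappa_t(z_t)^2\le K\ell_t,\qquad r_t\le K\beta_t^2\ell_t .
\end{equation}
For large $t$ there is a round $t_0\le t$ with $\ell_{t_0}=e^{-u_t}$, and $t_0\to\infty$ as $t\to\infty$. Since $r_t\le r_{t_0}$ and $\beta_{t_0}^2\le Ku_t$, the claim follows. \qed

\section{Proof of Lemma \ref{lem:gap}}
Write $U=U_j$ and $\rho=\rho_j$. Throughout the epoch, $\beta_t\le K\sqrt U$ by Lemma \ref{lem:level}(b). Choose $t_0\le t$ with $\ell_{t_0}=e^{-u_t}$. By \eqref{eq:certificate} and \eqref{eq:growth}, both $z_{t_0}$ and $z_t$ are within $K\sqrt Ue^{-U/2}$ of $x^*$. Therefore
\[
\kappa_t(z_t)\le\kappa_{t_0}(z_{t_0})+C|z_t-z_{t_0}|\le K\sqrt Ue^{-U/2},\qquad|\nabla g_t(z_t)|\le KUe^{-U/2}.
\]
By \eqref{eq:exponents}, $Ue^{-U/2}=o(\rho)$. Since $g_t(z_t)=0$ and $\|g_t\|_{C^2}\to0$, every $x\in\X$ satisfies
\[
|g_t(x)|\le o(\rho)\,|x-z_t|+o(1)\,|x-z_t|^2\le o(1)\big(\Delta(x)+\rho^2\big).
\]
It follows that
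\[
f(x^*)-o(\rho^2)\le y_t\le\hat y_{t,i}\le\max\mu_t\le f(x^*)+o(\rho^2).
\]
Outside $B_j$ we have $\Delta\ge\rho^2/K$, so these two displays prove \eqref{eq:gap}.

Between $(t,i)$ and $(t',i')$, the standard deviation at $x$ does not increase, and the believed gap changes by a factor $1+o(1)$. The last inequality in \eqref{eq:I2} gives \eqref{eq:mono}. Finally, \eqref{eq:gap} with $i=n_t$ shows that $\mu_t<y_t$ outside $B_j$, which proves the last assertion. \qed

\section{Proof of Theorem \ref{thm:structure}}
Fix a late epoch $j$, and write $U=U_j$, $\rho=\rho_j$ and $B=B_j$.

\emph{Local rounds.} Suppose that the epoch has local rounds $t_1<\dots<t_{6M+1}$, taken to be its first ones. Let $\xi_a$ be the first local point of round $t_a$. Call an index $a\ge2$ \emph{bad} if the standard deviation at $\xi_a$ exceeds $\rho^p$ at the start of the earlier round $t_{a-1}$. At that time $\xi_1,\ldots,\xi_{a-2}$ have been evaluated. So the bad indices of one parity give a sequence in $B$ with all pivots above $\rho^p$. By Lemma \ref{lem:count}(a) there are fewer than $2M$ bad indices. The indices $2,\ldots,6M+1$ form $2M$ consecutive triples, so some triple $a-1,a,a+1$ contains no bad index.

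Let $b\in\{a,a+1\}$ and $t=t_{b-1}$. From the start of round $t$ onward, the standard deviation is at most $\rho^p$ at both $\xi_{b-1}$ and $\xi_b$. Both points are within $2\rho$ of the incumbent. By Lemma \ref{lem:error}, the error of the posterior mean at these two points is at most $\eta=K\sqrt U\rho^p$ in rounds $t$ and $t_b$.

The points that precede $\xi_{b-1}$ in its batch lie outside $B$, where $\mu_t<y_t$. So the believed best value was $y_t$ when $\xi_{b-1}$ was selected. That point was preferred to $\xi_b$, and \eqref{eq:I1} gives
\[
\mu_t(\xi_b)-y_t\le\big(\mu_t(\xi_{b-1})-y_t\big)_++\rho^p .
\]
Hence $f(\xi_b)\le\max\{y_t,f(\xi_{b-1})\}+3\eta\le y_{t_b}+3\eta$. By \eqref{eq:I1} again, the maximum of $\EI$ at the moment when $\xi_b$ is selected is at most
\begin{equation}\label{eq:small}
5\eta=5K\sqrt Ue^{-(1+3\alpha)U}\le e^{-(1+2\alpha)U}\qquad(b=a,\,a+1).
\end{equation}

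Round $t_a+1$ belongs to the epoch, since $t_a+1\le t_{a+1}$. Let $x$ be its first point. If $x\in B$, then $x=\xi_{a+1}$, and \eqref{eq:small} bounds $\ell_{t_a+1}$. If $x\notin B$, then \eqref{eq:small} for $b=a$ and \eqref{eq:mono} give $\ell_{t_a+1}\le Ce^{-(1+2\alpha-o(1))U}$. In both cases $u_{t_a+1}\ge(1+\alpha)U$, a contradiction. So there are at most $6M$ local rounds.

\emph{The other rounds.} Let $t$ be the last round of the epoch that is not local, if there is one. Its first point $x\notin B$ has true EI equal to $\ell_t>e^{-(1+\alpha)U}$. By \eqref{eq:mono}, the value of $\EI$ at $x$ was at least $e^{-4U}$ at every earlier selection of the epoch. So $v_i\ge e^{-4U}$ for all those selections. Every earlier round that is not local thus contains only exploring points.

\emph{The bound \eqref{eq:explore}.} The believed gap of an exploring point is at least $\Delta(x_i)/2$. By \eqref{eq:I2},
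\[
e^{-4U}\le v_i\le\exp\big(-\Delta(x_i)^2/(8\sigma_{i-1}(x_i)^2)\big),
\]
which gives the first inequality. The second follows from $U\le u_t\le K/s_{n_t}^2$. \qed

\section{Proof of Theorem \ref{thm:rounds}}
Fix a late epoch and keep the notation $U,\rho,B$. Suppose that rounds $t$ and $t+1$ both belong to it. Round $t$ ended with $\max\EI_{t,n_{t+1}}<e^{-2U}$. By \eqref{eq:mono}, the true EI at the start of round $t+1$ is at most $Ce^{-(2-o(1))U}$ outside $B$. But $\ell_{t+1}>e^{-(1+\alpha)U}$, so round $t+1$ is local. Thus every round of the epoch except possibly the first is local, and Theorem \ref{thm:structure} leaves at most $6M+1$ rounds.

Every point of the epoch has $v_i\ge e^{-2u_t}\ge e^{-4U}$, so it is either exploring or local. It remains to bound the number of local points in one round $t$. Let $\hat x\in B$ maximize $\mu_t$. For a point $x_i$ of the round, put
\[
D=\mu_t(\hat x)-\mu_t(x_i)\ge0,\qquad G=\mu_t(\hat x)-\hat y_{t,i-1}\ge0,\qquad\sigma=\sigma_{i-1}(x_i).
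\]
Then $v_i=I(D-G,\sigma)$, and comparison with $\hat x$ gives $v_i\ge G$. If $D\ge2G$, then $e^{-4U}\le\exp(-D^2/(8\sigma^2))$. If $D<2G$, then $G\le(G-D)_++\sigma$, so $\sigma\ge D/2$. In both cases $\sigma\ge D/(6\sqrt U)$. (A related inequality for sequential EI is used in \cite{wang}.)

Since $\mu_t\to f$ in $C^2$, the function $\mu_t$ is uniformly strongly concave on $B$. Local points therefore satisfy $\sigma_{i-1}(x_i)\ge|x_i-\hat x|^2/(K\sqrt U)$. By Lemma \ref{lem:level}(a), at most one point of the round is within $e^{-5U}$ of $\hat x$. Lemma \ref{lem:count}(b), with $h=2\rho$ and $h'=e^{-5U}$, bounds the number of the other local points by $C$.

Summing over epochs gives $t\le C\log u_t+K$. The regret is always positive by Lemma \ref{lem:floor}(b), so $T(\eps)\to\infty$. At $t=T(\eps)-1$ we have $r_t>\eps$, and Lemma \ref{lem:level}(c) gives
\begin{equation}\label{eq:stop}
u_{T(\eps)-1}\le2\log(1/\eps)\qquad\text{for small }\eps .
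\end{equation}
This proves the bound on $T(\eps)$. Note that \eqref{eq:stop} holds for every believer policy. \qed

\section{Proof of Theorem \ref{thm:main}}
The finitely many early epochs contribute at most $K$ points. For large $U$, let $\mathcal E(U)$ be the sequence of exploring points from the late epochs with $U_j\le U$. Each $x\in\mathcal E(U)$ has $|x-x^*|\ge e^{-U}$. By \eqref{eq:explore}, its pivot is at least $\Delta(x)/(6\sqrt U)$. Lemma \ref{lem:count}(b) and \eqref{eq:growth} show that
\begin{equation}\label{eq:inner}
\begin{gathered}
\text{at most $C\log U$ points of $\mathcal E(U)$ lie within $U^{-A}$ of $x^*$,}\\
\text{and the others have pivots at least $U^{-2A-1}$.}
\end{gathered}
\end{equation}

\subsection*{Upper bound in (a)}
Put $\gamma=d/(2\nu)$ and let $h\le1/2$. Divide the distances between $U^{-A}$ and $h$ into $O(\log U)$ dyadic ranges. By Lemma \ref{lem:count}(c), the range $[\tau/2,\tau]$ holds at most $K\tau^{d(1-2/\nu)}U^\gamma+C\log U$ points of $\mathcal E(U)$. Since $\nu>2$, summing and using \eqref{eq:inner} gives
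\begin{equation}\label{eq:near}
\#\{x\in\mathcal E(U):|x-x^*|\le h\}\le Kh^{d(1-2/\nu)}U^\gamma+C\log^2U .
\end{equation}
Fix $h$ so small that the first term is at most $\Lambda U^\gamma$. Then fix a grid of cubes in $\X$ so fine that $\Delta$ varies by at most a factor $2$ on each cube that meets $\{|x-x^*|>h\}$. By Lemma \ref{lem:count}(c), such a cube $Q$ holds at most $CU^\gamma\int_Q\Delta^{-d/\nu}+K$ points. Therefore
\[
|\mathcal E(U)|\le C\Lambda U^\gamma\qquad\text{for large }U.
\]

Let $m_j$ be the number of points selected by the end of epoch $j$. For Algorithm \ref{alg:square}, Theorem \ref{thm:rounds} gives $m_j\le|\mathcal E(U_j)|+Cj+K$. For moderate batches, Theorem \ref{thm:structure} gives
\[
m_j\le|\mathcal E(U_j)|+K+(6M+1)\,\delta\sum_{j'\le j}m_{j'} .
\]
Put $\theta=(1+\alpha)^{-\gamma}$ and choose $\delta=(1-\theta)/(12M+2)$. Then $\bar m_j=m_j/U_j^\gamma$ satisfies
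\[
\bar m_j\le C\Lambda+o(1)+\frac{1-\theta}2\sum_{j'\le j}\theta^{j-j'}\bar m_{j'} .
\]
The weights on the right sum to at most $1/2$. Taking running maxima shows that $\bar m_j$ is bounded, and taking upper limits then gives $\limsup\bar m_j\le2C\Lambda$. For both kinds of policy we obtain
\begin{equation}\label{eq:maternlevel}
n_{t+1}\le C\Lambda u_t^\gamma\qquad\text{for large }t.
\end{equation}
With \eqref{eq:stop}, this is the upper bound in (a).

\subsection*{Upper bound in (b)}
Let $t$ be large, $n=n_{t+1}$ and $U=u_t$. By Lemmas \ref{lem:level}(b) and \ref{lem:floor}(a), $\log U\le(1+o(1))W(n)$. So the first $n$ points come from $O(W(n))$ epochs. For Algorithm \ref{alg:square}, only $O(W(n))=o(n)$ of them are not exploring; here we use $d\ge2$. For moderate batches, every batch so far has size $o(n/W(n))$, and Theorem \ref{thm:structure} again leaves only $o(n)$ points that are not exploring.

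Put $h_n=\exp(-\log^2n)$. By \eqref{eq:inner} and Lemma \ref{lem:count}(d), the number of points of $\mathcal E(U)$ within $h_n$ of $x^*$ is at most
\begin{equation}\label{eq:neargauss}
C\log U+C\big(1+\log U/\log^2n\big)^d=o(n).
\end{equation}
Call one of the first $n$ points \emph{regular} if it belongs to $\mathcal E(U)$ and is farther than $h_n$ from $x^*$. There are $n-o(n)$ regular points. Put $\Gamma_i=\log s_i^{-2}$, which is nonnegative and nondecreasing. By \eqref{eq:explore}, a regular point has $\log\sigma_{i-1}(x_i)^{-2}\le\Gamma_i+O(\log^2n)$. Applying Lemma \ref{lem:count}(d) to the regular points gives
\begin{equation}\label{eq:sum}
\sum_{i\le n}\Gamma_i\ge\sum_{i\le n}W(i)-o(nW(n)).
\end{equation}
On the other hand, Lemma \ref{lem:floor}(a) gives $\Gamma_i\le W(i)+o(W(n))$, uniformly in $i\le n$.

Fix $\theta,\eta\in(0,1)$ and let $m=\lfloor\theta n\rfloor$. Suppose that $\Gamma_m\le(1-\eta)W(m)$. By monotonicity, $W(i)-\Gamma_i\ge(\eta/2-o(1))W(m)$ for all $i\in[(1-\eta/2)m,m]$. This deficit is of order $nW(n)$, which contradicts \eqref{eq:sum} for large $t$. Hence $\Gamma_m\ge(1-o(1))\,\theta^{1/d}W(n)$.

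Some regular point $x_i$ has $i>m$. For this point, \eqref{eq:explore} gives $s_m\ge\sigma_{i-1}(x_i)\ge h_n^2/(K\sqrt U)$. So $\log U\ge\Gamma_m-O(\log^2n)$. Letting $\theta\to1$, we obtain
\begin{equation}\label{eq:gausslevel}
W(n_{t+1})\le(1+o(1))\log u_t .
\end{equation}
With \eqref{eq:stop}, this gives $W(N(\eps))\le(1+o(1))L_2$.

\subsection*{Lower bounds in (a) and (b)}
We claim that for every believer policy and large $n$, all selections with $i\le n$ have $v_i\ge e^{-V}$, where
\[
V=C(n/\Lambda)^{2\nu/d}\quad\text{(Mat\'ern)},\qquad V=\exp\big((1+o(1))W(n)\big)\quad\text{(Gaussian)}.
\]
The Gaussian case follows from Lemmas \ref{lem:level}(a) and \ref{lem:floor}(a).

In the Mat\'ern case, take a dyadic partition of $\X$ into cubes $Q$. Put $\Delta_Q=\max_Q\Delta>0$ and $w_Q=|Q|\Delta_Q^{-d/\nu}$. By monotone convergence we can fix the partition so that $\sum_Qw_Q\ge\Lambda/2$. Some cube $Q$ has at most $2nw_Q/\Lambda$ of the first $n$ points in its interior. For large $n$, subdividing it yields a point $x\in Q$ at distance at least $c(\Lambda/n)^{1/d}\Delta_Q^{1/\nu}$ from all $n$ points. By Lemma \ref{lem:floor}(a), $\sigma_n(x)\ge c(\Lambda/n)^{\nu/d}\Delta_Q$. In all late rounds the believed gap at $x$ is at most $\Delta_Q+2\|g_t\|_\infty\le2\Delta_Q$. Now \eqref{eq:I2} proves the claim for late rounds. The finitely many earlier values $v_i$ are positive, so they also satisfy it for large $n$.

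By Lemma \ref{lem:level}(a), each selected point $x_i$ with $i\le n$ is at distance at least $e^{-V}/K$ from all earlier points. Take $n=N(\eps)$, so that one of these points has regret at most $\eps$. Lemma \ref{lem:floor}(b) and \eqref{eq:growth} give
\[
L_1\le2(\nu-1)V+4\log n+K\quad\text{(Mat\'ern)},\qquad L_1\le2nV+Kn^2\quad\text{(Gaussian)}.
\]
The first inequality is the lower bound in (a). The second gives $L_2\le(1+o(1))W(N(\eps))$. Thus $W(N(\eps))\sim L_2$ in case (b). With $P=(d!\,N(\eps))^{1/d}$ this reads $P\log P\sim L_2$. Hence $P\sim L_2/L_3$, which proves (b).

\subsection*{Part (c)}
Let $d=1$. By Lemma \ref{lem:count}(d), a sequence with all pivots at least $U^{-2A-1}$ has length at most $C\log U$. So \eqref{eq:inner} gives $|\mathcal E(U)|\le C\log U$. For sequential EI and for Algorithm \ref{alg:square}, each late epoch has at most $C$ other points, by Theorems \ref{thm:structure} and \ref{thm:rounds}. Hence $n_{t+1}\le C\log u_t+K$, and \eqref{eq:stop} gives the upper bound. The lower bound follows from Theorem \ref{thm:limit}, since $t\log(1+n_t/t)\le n_t$. \qed

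\section{Proof of Corollary \ref{cor:original}}
The algorithm is a believer policy with bounded batches, so Theorem \ref{thm:main} applies. We must show that all but $o(n)$ of the rounds that make up the first $n$ experiments are full.

Put $h=1/\log n$ for the Mat\'ern kernel and $h=\exp(-\log^2n)$ for the Gaussian kernel. All but $o(n)$ of these rounds consist of exploring points farther than $h$ from $x^*$. For the Gaussian kernel this was shown in the argument leading to \eqref{eq:neargauss}. For the Mat\'ern kernel, Lemmas \ref{lem:floor}(a) and \ref{lem:level}(b) bound the level by $Kn^{2\nu/d}$, and the assertion follows from Theorem \ref{thm:structure} and \eqref{eq:near}. We also discard the at most $\sqrt n$ rounds with $n_t<\sqrt n$.

Suppose that a remaining round $t$ ends with $m<n_b$ points. Then test \eqref{eq:test} failed with these $m$ points pending. Put $s=s_{n_t}$ and $\omega=h^2/K\le1$. We have $\mathrm{tr}\,\Sigma\le n_bs^2$ and $w^T\Sigma^{-1}w\le s^2$. By \eqref{eq:explore},
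\[
\det\Sigma=\prod_{i=n_t+1}^{n_t+m}\sigma_{i-1}(x_i)^2\ge(\omega s)^{2m}.
\]
The smallest eigenvalue of $\Sigma$ is therefore at least $\omega^{2m}s^2/n_b^{m-1}$, and
\[
|\Sigma^{-1}w|\sqrt{\mathrm{tr}\,\Sigma}\le n_b^{m/2}\,\omega^{-m}s\le Kh^{-2n_b}u_t^{-1/2}.
\]
Since $n_t\ge\sqrt n$, the right side tends to zero by \eqref{eq:maternlevel} or \eqref{eq:gausslevel}. So the test passes for large $n$, a contradiction. Hence all remaining rounds are full, and $t/n_t\to1/n_b$. \qed

\end{document}
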